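# Multidimensional Sorting in Finite Markets: Exact Comparative Statics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the comparative statics of finite assignment markets with independently drawn workers and a smooth technology that satisfies the twist condition. At the equilibrium in which all workers but one are paid their best outside offer, these offers form, given prices, exactly a weighted uniform spanning tree. Expected earnings changes and net worker flows are therefore given by a Helmholtz decomposition at every market size. Under the usual convexity and smoothness conditions, they converge to the continuum responses of Boerma, Ottolini, and Tsyvinski. Gross flows behave differently, as we show for two skills and a bilinear technology. If workers and jobs are identically distributed and complementarities are initially symmetric and positive definite, every non-neutral change to another nonsingular bilinear technology moves a share of workers that tends to one. This includes changes that move nobody in the continuum. If a small change does reallocate labor in the continuum, the distance workers travel per unit of change grows at least as a power of market size.

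**JEL-Codes**: C78, D31, J63.

## 1 Introduction

Boerma, Ottolini, and Tsyvinski (2026), henceforth BOT, study technological change with a continuum of multidimensional workers and jobs. They split the change by a Helmholtz decomposition. Its gradient part is paid out as earnings, and its divergence-free part moves workers smoothly between neighboring jobs.

A finite market does not adjust in this way. A sufficiently small change moves nobody. Earnings respond along chains of outside offers, and at isolated dates a whole cycle of workers trades jobs. What, then, does the Helmholtz decomposition say about a finite market? How much job turnover does technological change cause? Convergence of finite equilibria to the continuum answers neither question. The first concerns derivatives, and the second concerns who holds which job.

Our main result (Theorems 1 and 2) gives exact comparative statics for any number of workers and skills. We assume independent worker types and a smooth, twisted technology. We need neither the Ma–Trudinger–Wang condition nor regularity of any continuum equilibrium.

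The idea is as follows. Select the equilibrium in which every worker, except for one reference worker, is indifferent between her job and her best outside offer. Each such worker links two jobs, and the links form a tree. Technological change passes fully into prices along each link. We show that, given prices, the tree is a weighted uniform spanning tree. By Kirchhoff's theorem, full passthrough along such a tree averages to the orthogonal projection onto gradients. The projection gives expected earnings changes, and its residual gives expected net flows. The tree also gives an exact formula for gross flows.

We then let the market grow. Under the assumptions of BOT, expected earnings changes, net flows, and output gains converge to their formulas (Theorem 3). Their decomposition thus holds in expectation even for changes far too small to move anyone in a typical realization.

Our second main result is that the continuum model fails for turnover. We prove this for two skills and bilinear technologies. In the setting of BOT's quantitative analysis, any fixed non-neutral change gives almost every worker in a large market a new job, even if the change is symmetric (Theorem 4). If the change is not symmetric, the average speed at which workers move through the job space diverges polynomially, although net flows converge (Theorem 5).

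The earnings results concern the selected equilibrium. The results on flows, turnover, and output do not depend on the selection.

**Literature.** The finite model is that of Shapley and Shubik (1971), and our prices are marginal contributions as in Leonard (1983). Gretsky, Ostroy, and Zame (1999) study the passage to the continuum. Peyré, Poon, and Tron (2026) prove that the smooth continuum equilibrium is differentiable in the technology, and contrast its curvature with the piecewise linear finite problem.

Closest to Theorems 1 and 2 are three recent papers on random assignment. Caracciolo, Sicuro, and Sportiello (2026) prove the tree structure in Lemma 1. They conjecture that for Euclidean costs the tree is asymptotically a uniform spanning tree. Theorem 1 is an exact, weighted statement of this kind for all twisted technologies, although we do not prove their scaling limit. For independent match values, Mordant (2026) derives an exact density for rooted dual prices that involves directed trees. Xu (2026) shows that the expected optimal value equals that of a semi-discrete problem with Dirichlet capacities. Differentiating that identity gives another route to our unconditional formulas for net flows and output. For realized earnings and gross flows we need the law of the tree.

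Several tools are borrowed. Pricing jobs with one observation left out also appears in Ndiaye (2025). Our weights are those of the semi-discrete Hessian (Kitagawa, Mérigot, and Thibert, 2019). Averaging over trees goes back to Kirchhoff (1847), and we use the determinantal form in Ermakov and Zolotukhin (1960) and Dereziński and Warmuth (2018). Theorem 4 uses the linearization of Caracciolo et al. (2014), made rigorous by Ambrosio, Stra, and Trevisan (2019) and Ambrosio, Glaudo, and Trevisan (2019). Theorem 5 uses the roughness argument of Aizenman and Burchard (1999), which Aizenman et al. (1999) apply to spanning trees.

## 2 Model

### 2.1 Environment

There are $n\ge2$ workers and $n$ distinct jobs $z_1,\dots,z_n\in Z$. Skills $x_1,\dots,x_n$ are drawn independently from a density $f$ on $X\subset\mathbb R^d$. Worker $x$ in job $z$ produces $y_t(x,z)$, where $t$ indexes technology. We drop the index at $t=0$, write dots for derivatives in $t$, and abbreviate $y_j(x)=y(x,z_j)$.

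### 2.2 Competitive Equilibrium

Let $p_j$ be the price, or profit, of job $j$, normalized by $p_n=0$. The earnings schedule is
$$w_n(x)=\max_j\,\{y_j(x)-p_j\},$$
and a maximizing $j$ is a *best job* for $x$. An equilibrium consists of prices and a permutation $\sigma$ that gives every worker a best job. Any equilibrium prices support exactly the permutations that maximize output. We write $\sigma_t$ for the optimal permutation under technology $t$.

### 2.3 Assumptions

The first assumption is maintained throughout.

**Assumption 1.** The set $X$ is a compact convex body with smooth boundary, $f$ is smooth and positive on $X$, and $y$ is smooth in $(t,x,z)$. The twist condition holds: $z\mapsto\nabla_1y(x,z)$ is injective for every $x\in X$.

Jobs are arbitrary and fixed in Sections 3 and 4. For large markets we add the following.

**Assumption 2.** Jobs are drawn independently of each other and of workers, from a smooth positive density $g$ on a compact convex body $Z\subset\mathbb R^d$ with smooth boundary. The matrix $\nabla^2_{12}y$ is invertible and each set $\nabla_1y(x,Z)$ is convex. The continuum economy at $t=0$ has earnings $w$, profits $v$, and assignment $\tau$ that are smooth up to the boundary, and $\tau:X\to Z$ is a diffeomorphism.

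BOT obtain the last property from the Ma–Trudinger–Wang condition.

## 3 Outside Offers and Spanning Trees

Call worker $n$ the *reference worker*. Let $V_j$ be the maximal output of the other $n-1$ workers when job $j$ is left vacant. We study the prices
$$p_j=V_n-V_j. \tag{1}$$
They do not depend on $x_n$.

**Lemma 1.** *The Tree of Outside Offers.*

1. Almost surely, each worker $i<n$ has exactly two best jobs at prices (1). These $n-1$ pairs form a spanning tree $T$ on the jobs.
2. If, at some prices, each worker $i<n$ can be given a pair of best jobs so that the pairs form a spanning tree, then these prices equal (1) up to a constant.
3. Almost surely, the optimal assignment is unique. Worker $n$ takes her unique best job, the *root*. Every other worker takes the end of her link that is farther from the root. Among all equilibria, prices (1) minimize every worker's earnings relative to those of worker $n$.

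The proof is in Appendix B.1.

Given prices, let $X_j$ be the set of types for which $j$ is a best job. Call $F_{jk}=X_j\cap X_k$ the *margin* between two jobs. On it define the measure
$$d\mu_{jk}=\frac{f}{|\nabla y_k-\nabla y_j|}\,d\mathcal H^{d-1},\qquad m_{jk}=\mu_{jk}(F_{jk}), \tag{2}$$
where $\mathcal H^{d-1}$ is surface measure. The weight $m_{jk}$ is large when marginal workers are abundant and complementarity is weak. It plays the role of the matrix $f\mathcal C^{-1}$ in BOT.

**Theorem 1.** *Structure of Equilibrium: a Uniform Spanning Tree.* Under Assumption 1, $(p_1,\dots,p_{n-1})$ has a density. Given $p$, each spanning tree $T$ has probability proportional to
$$\prod_{\{j,k\}\in T}m_{jk}.$$
Given $p$ and $T$, the skills of the workers on different links are independent, with law $\mu_{jk}/m_{jk}$ on link $\{j,k\}$.

*Proof.* Fix a spanning tree with links $\{j_i,k_i\}$ labeled by workers $i<n$. Define prices $q$, with $q_n=0$, by
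$$q_{k_i}-q_{j_i}=s_i:=y_{k_i}(x_i)-y_{j_i}(x_i).$$
By Lemma 1, up to a null set, this labeled tree is the equilibrium tree exactly when $x_i\in F_{j_ik_i}$ at prices $q$ for all $i<n$. In that case $q=p$. The coarea formula writes $f(x_i)dx_i$ as $ds_i$ times the measure $f|\nabla y_{k_i}-\nabla y_{j_i}|^{-1}d\mathcal H^{d-1}$ on the level set with value $s_i$. The linear map from $q$ to $s$ has determinant $\pm1$. Hence, on the event that this labeled tree occurs, the law of $(p,x_1,\dots,x_{n-1})$ is
$$dp\prod_{i<n}\mu_{j_ik_i}(dx_i). \tag{3}$$
All claims follow by summing over labelings. ∎

## 4 Comparative Statics

### 4.1 Gradients and Feasible Reallocations

Consider families of functions $b_{jk}=-b_{kj}$ on the margins, with inner product
$$\langle b,b'\rangle=\sum_{j<k}\int b_{jk}b'_{jk}\,d\mu_{jk}.$$
For a vector $u\in\mathbb R^n$ and a function $\psi(x,z)$, write
$$(\delta u)_{jk}=u_k-u_j,\qquad(\delta\psi)_{jk}(x)=\psi(x,z_k)-\psi(x,z_j).$$
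The *gradients* are $\mathcal G=\{\delta u:u\in\mathbb R^n\}$. Their orthogonal complement $\mathcal D$ consists of the *divergence-free* families, for which $\sum_k\int b_{jk}\,d\mu_{jk}=0$ at each job $j$.

Technological change has a unique Helmholtz decomposition
$$\delta\dot y=\delta\varphi+\rho,\qquad\rho\in\mathcal D,\quad\varphi_n=0. \tag{4}$$
Equivalently, $\varphi$ solves the Poisson equation
$$\sum_km_{jk}(\varphi_k-\varphi_j)=\sum_k\int(\delta\dot y)_{jk}\,d\mu_{jk}\qquad\text{for all }j.$$

### 4.2 Earnings Changes and Worker Flows

For almost every realization, the tree is unchanged when $t$ is small. Indeed, the prices that keep each worker indifferent along her link leave her other jobs strictly worse, so Lemma 1(2) applies. The realized price change $\dot p$ is therefore determined by
$$\dot p_k-\dot p_j=\dot y(x_i,z_k)-\dot y(x_i,z_j)\qquad\text{when worker $i$ links $j$ and $k$}. \tag{5}$$
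Earnings change by $\dot w_n(x)=\dot y(x,z_j)-\dot p_j$ for almost every $x\in X_j$. A marginal type's incentive to move from $j$ to $k$ changes by $b_{jk}(x)$, where from now on
$$b=\delta\dot y-\delta\dot p.$$

To measure flows, take a function $\Phi(x,j,k)$, continuous in $x$, with $\Phi(x,j,j)=0$. Define
$$\mathcal F_n(\Phi)=\lim_{t\downarrow0}\frac1t\,\mathbb E\Big[\frac1n\sum_i\Phi\big(x_i,\sigma_0(i),\sigma_t(i)\big)\Big].$$

**Theorem 2.** *Exact Comparative Statics.* Under Assumption 1, the following hold for every $n\ge2$.

1. *Earnings.* We have $\mathbb E[\dot p\mid p]=\varphi$. For every $u\in\mathbb R^n$,
$$\operatorname{Var}\big(\langle\delta\dot p,\delta u\rangle\mid p\big)\le\|\rho\|^2\|\delta u\|^2. \tag{6}$$
2. *Gross flows.* The limit $\mathcal F_n(\Phi)$ exists and
$$\mathcal F_n(\Phi)=\mathbb E\sum_{j\ne k}\int\Phi(x,j,k)\max\{b_{jk}(x),0\}\,d\mu_{jk}(x). \tag{7}$$
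3. *Net flows.* For continuous $\psi$, we have $\mathcal F_n(\delta\psi)=\mathbb E\langle\rho,\delta\psi\rangle$.
4. *Output.* As $t\downarrow0$, the expected output per worker gained by moving from $\sigma_0$ to $\sigma_t$ under technology $t$ is $\frac{t^2}2\mathbb E\|\rho\|^2+o(t^2)$.

The proof is in Appendix B.2.

**Discussion.** BOT interpret their decomposition as a regression of technological change on gradients. By (5), a finite market fits this regression exactly on $n-1$ observations. Theorem 1 says that equilibrium selects these observations with just the probabilities that make the fit unbiased. By (6), the noise in earnings is bounded by the gain from reallocation.

**Example.** With two jobs, worker 1 sets the price gap $p_2-p_1=D(x_1)$, where $D=y_2-y_1$. The gap changes by $\dot D(x_1)$, and its expected change is $\mathbb E[\dot D\mid D=p_2-p_1]$. The residual $\rho$ is the variation of $\dot D$ among types with the same comparative advantage $D$. With one skill there is no such variation.

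**Large Technological Change.** Prices (1) are Lipschitz in $t$, uniformly in the sample. If the twist condition holds for all $t\in[0,1]$, Theorem 2 applies at each $t$, and the expected total price change is $\int_0^1\mathbb E[\varphi(t)]\,dt$. This remains true if the continuum assignment becomes discontinuous along the way.

## 5 Large Markets

Under Assumption 2, the complementarity matrix $\mathcal C=\nabla^2w-\nabla^2_{11}y(x,\tau(x))$ is positive semidefinite. It equals $\nabla^2_{12}y\,\nabla\tau$, so it is positive definite. The continuum response in BOT is the smooth solution $(\dot w,\dot r)$ of
$$\nabla_1\dot y(x,\tau(x))=\nabla\dot w+\mathcal C\dot r,\qquad\nabla\cdot(f\dot r)=0\text{ in }X,\qquad\dot r\cdot\nu=0\text{ on }\partial X, \tag{8}$$
where $\nu$ is the outward normal. The change is *symmetric* if the left side of the first equation is a gradient, that is, if $\dot r=0$.

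Let $\varepsilon_n^2$ be the expected minimal mean squared distance in a matching of two independent samples of size $n$ from $g$. Then $\varepsilon_n\to0$. Its order is $\sqrt{(\log n)/n}$ for $d=2$ and $n^{-1/d}$ for $d\ge3$ (see Goldman and Trevisan, 2021, and Ambrosio, Goldman, and Trevisan, 2022). Below, positive constants $c$ and $C$ may depend on the primitives and on test functions, but not on $n$. The flow $\mathcal F_n$ is computed given the jobs $z=(z_1,\dots,z_n)$.

**Theorem 3.** *Convergence to the Continuum Decomposition.* Under Assumptions 1 and 2, for every smooth $\psi$,
$$\mathbb E\min_{a\in\mathbb R}\int\big|\mathbb E[\dot w_n(x)\mid z,p]-\dot w(x)-a\big|f\,dx\le C\varepsilon_n,$$
$$\mathbb E\Big|\mathcal F_n(\delta\psi)-\int\dot r\cdot\nabla_1\psi(x,\tau(x))f\,dx\Big|\le C\varepsilon_n,\qquad\mathbb E\Big|\|\rho\|^2-\int\dot r^\top\mathcal C\dot r\,f\,dx\Big|\le C\varepsilon_n.$$
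If the change is symmetric, realized earnings changes also converge. For every bounded $\chi$ with $\int\chi f=0$,
$$\mathbb E\Big(\int\chi\,(\dot w_n-\dot w)f\,dx\Big)^2\le C\varepsilon_n^2.$$

The proof is in Appendix B.3. Its main observation is that the flux of $f\dot r$ through the margins is exactly divergence-free in every finite market, however irregular the sets $X_j$ are.

## 6 Bilinear Technology and Turnover

We now take $d=2$, as with cognitive and manual skills.

### 6.1 Symmetric Technological Change

BOT's quantitative model labels each job by its initial worker. Then $g=f$, and output is $x^\top\Sigma z$ with $\Sigma$ symmetric and positive definite. Replacing $\Sigma$ with another such matrix leaves the continuum assignment unchanged.

**Theorem 4.** *Complete Turnover.* Let $d=2$, and let workers and jobs be drawn independently from the same density $f$, as in Assumption 1. Let $\Sigma$ be symmetric and positive definite. Let $\Sigma'$ be any invertible matrix that is not a positive multiple of $\Sigma$. The expected share of workers who hold the same job under $x^\top\Sigma z$ and $x^\top\Sigma'z$ tends to zero as $n\to\infty$.

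The proof is in Appendix B.4. A finite market has small surpluses and shortages of workers at every scale. With two skills, these displace a typical worker by about $\sqrt{\log n}$ times the distance between neighboring jobs. A symmetric change alters the directions in which imbalances are best absorbed. It shifts this displacement by a comparable amount, which is enough to change the worker's job.

### 6.2 General Technological Change

Define the average *speed of reallocation* by
$$\mathcal S_n=\mathbb E\,\mathcal F_n(\Phi),\qquad\Phi(x,j,k)=|z_k-z_j|.$$
This is the distance that a worker is expected to travel in job space per unit of technological change. Its continuum counterpart is the finite number $\int|\nabla\tau\,\dot r|f\,dx$.

**Theorem 5.** *Excess Reallocation.* Let $d=2$, let Assumptions 1 and 2 hold, and let the initial technology be bilinear. If the technological change is not symmetric, there are $c,\kappa>0$ such that $\mathcal S_n\ge cn^\kappa$ for all large $n$.

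The proof is in Appendix B.5. The margins that the tree does not use form a forest of curves in the skill space. Incentives to move accumulate along these curves as water does along rivers, and (7) weights them by length. The curves are rough at all scales above a negative power of $n$, so their length diverges. Net flows add the same moves with signs, and almost all of the movement cancels.

## 7 Conclusion

In a finite market with independent workers and a twisted technology, the Helmholtz decomposition is an exact description of expected earnings changes and net flows. The continuum formulas are its limit in smooth economies. With two skills and bilinear production, they nevertheless miss most job turnover. We have not determined the growth exponent in Theorem 5, and our turnover theorems make no claim about three or more skills.

# Appendix

## A Mathematical Background

### A.1 Margins

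For almost every $p$, the following property holds.

**(G)** On each margin, $\mathcal H^{d-1}$-almost every point is interior to $X$ and has exactly two best jobs.

Indeed, by the coarea formula, almost every level set of $y_k-y_j$ meets $\partial X$ in a null set. Given $p_j$ and $p_k$, at most countably many values of $p_l$ create a three-way tie of positive measure. Since $p$ has a density, (G) holds almost surely.

Write $j(x)$ for the best job of $x$. Each $X_j$ is a finite intersection of smooth regions, so it has finite perimeter. Its outward normal on $F_{jk}$ is $\nu_{jk}=(\nabla y_k-\nabla y_j)/|\nabla y_k-\nabla y_j|$. For smooth vector fields $U_1,\dots,U_n$, the divergence theorem and (G) give
$$\sum_{j<k}\int_{F_{jk}}(U_k-U_j)\cdot\nu_{jk}\,d\mathcal H^{d-1}=\int_{\partial X}U_{j(x)}\cdot\nu\,d\mathcal H^{d-1}-\sum_j\int_{X_j}\nabla\cdot U_j\,dx. \tag{A.1}$$

### A.2 Known Results

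We use three facts about the weighted uniform spanning tree of a finite connected network. The first is due to Wilson (1996). For the others, see Feder and Mihail (1992) and Lyons (2003, Section 6).

**(T1)** The tree can be generated from any root by attaching successive loop-erased random walks, each stopped when it hits the part already built. The starting vertices can be taken in any order.

**(T2)** For decreasing events that depend on disjoint sets of edges, the probability of their intersection is at most the product of their probabilities.

**(T3)** Merging a set of vertices into one cannot raise the probability of an increasing event that depends only on edges among the other vertices.

We also use the main theorem of Ambrosio, Goldman, and Trevisan (2022).

**(M)** Take two independent samples of size $n$ from a Hölder density, bounded above and away from zero, on a bounded connected Lipschitz domain $X\subset\mathbb R^2$. Then
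$$\mathbb E\min_\sigma\sum_i|x_i-z_{\sigma(i)}|^2=(1+o(1))\frac{|X|}{2\pi}\log n.$$

## B Proofs

### B.1 Proof to Lemma 1

We begin with part 2. Let $q$ be such prices, and let $W$ be the total earnings of workers $i<n$ at $q$. For any job $j$, give each of these workers the end of her link farther from $j$. This fills all jobs but $j$ and gives everyone a best job, so it attains $V_j$. Hence $V_j=W+\sum_kq_k-q_j$, which proves part 2.

For part 1, consider the linear program that assigns workers $i<n$ fractionally to the $n$ jobs, each of capacity $1-1/n$. Let $q$ be optimal dual prices, and join each worker to her best jobs. A component of this bipartite graph with $n_1$ workers and $n_2$ jobs satisfies $n_1=n_2(1-1/n)$. Thus $n_2=n$, and the graph is connected.

Almost surely the graph has no cycle. A cycle would force a sum of independent, atomless variables of the form $y_k(x_i)-y_j(x_i)$ to vanish, and there are finitely many possible cycles. The graph therefore has $2n-2$ edges. Every worker has at least two because capacities are below one, so every worker has exactly two. Part 2 identifies $q$ with (1).

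For part 3, $x_n$ is independent of $p$ and so almost surely has one best job. The stated assignment gives everyone a best job. Removing leaves of $T$ one at a time shows that it is the only such assignment. Finally, let $q$ be any equilibrium prices. If worker $i$ holds $j$ and is linked to $k$, then
$$q_j-q_k\le y_j(x_i)-y_k(x_i)=p_j-p_k.$$
Summing along the path to the root proves the last claim. ∎

### B.2 Proof to Theorem 2

**Earnings.** Let $\omega_i$ record the skills and link of worker $i<n$. Let $\mu$ be the measure (2) on the disjoint union of the margins. An incidence matrix of $n-1$ links, with one job deleted, has determinant $\pm1$ if the links form a tree and $0$ otherwise. Hence, by (3), the law of $(\omega_i)_{i<n}$ given $p$ is proportional to $D^2\mu^{\otimes(n-1)}$. Here $D=\det[e_l(\omega_i)]$, and $e_1,\dots,e_{n-1}$ is any orthonormal basis of $\mathcal G$. Expanding the determinants gives, for any square-integrable $\alpha_l$ and $\beta_l$,
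$$\int\det[\alpha_l(\omega_i)]\det[\beta_l(\omega_i)]\,d\mu^{\otimes(n-1)}=(n-1)!\,\det[\langle\alpha_l,\beta_{l'}\rangle]. \tag{A.2}$$
In particular, $\int D^2=(n-1)!$.

By (4) and (5), the gradient $\delta\dot p-\delta\varphi$ agrees with $\rho$ at each $\omega_i$. Cramer's rule gives $\langle\delta\dot p-\delta\varphi,e_1\rangle=D'/D$, where $D'$ is $D$ with $e_1$ replaced by $\rho$. Since $\rho\perp\mathcal G$, equation (A.2) yields
$$\mathbb E[D'/D\mid p]=\frac{\int DD'}{(n-1)!}=0,\qquad\mathbb E[(D'/D)^2\mid p]\le\frac{\int D'^2}{(n-1)!}=\|\rho\|^2.$$
As $e_1$ is an arbitrary unit vector in $\mathcal G$, part 1 follows.

**Gross flows.** Workers are exchangeable, so the average in $\mathcal F_n$ can be replaced by the term $i=n$. Condition on $x_1,\dots,x_{n-1}$, which fixes the path of prices. By Lemma 1(3), worker $n$ moves from $j$ to $k$ exactly when $j$ is best for her at $0$ and $k$ is best at $t$.

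Put $s(x)=(y_j(x)-p_j)-(y_k(x)-p_k)$. Her ranking of these two jobs reverses when
$$0\le s(x)\le t\,(b_{jk}(x)+o(1)),$$
where the error is uniform in $x$. Extend $f$ continuously beyond $X$. By the coarea formula, the measure $t^{-1}f\,dx$ on this layer converges weakly to $\max\{b_{jk},0\}f|\nabla s|^{-1}d\mathcal H^{d-1}$ on $\{s=0\}$.

The remaining conditions are that $x\in X$ and that no third job is better at either date. For small $t$, they hold near any interior point of $F_{jk}$ with only two best jobs. They fail near any point of $\{s=0\}\setminus F_{jk}$. By (G), the other points form a null set. This proves (7) conditionally.

Prices change by at most $Cnt$, and $y_j(x_n)-y_k(x_n)$ has a bounded density. Thus the conditional probability of a move is $O(t)$, uniformly in the other workers. Dominated convergence gives (7).

**Net flows and output.** For $\Phi=\delta\psi$, pair the terms $(j,k)$ and $(k,j)$ in (7) to obtain $\mathbb E\langle b,\delta\psi\rangle$. Part 1 gives $\mathbb E[b\mid p]=\rho$, which proves part 3. By the envelope theorem, the output gain is
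$$\int_0^t\mathbb E\,\frac1n\sum_i\big[\dot y_{t'}(x_i,z_{\sigma_{t'}(i)})-\dot y_{t'}(x_i,z_{\sigma_0(i)})\big]\,dt'.$$
Moves have probability $O(t')$, and $\dot y_{t'}\to\dot y$ uniformly. By part 3, the integrand is $t'\,\mathbb E\langle\rho,\delta\dot y\rangle+o(t')=t'\,\mathbb E\|\rho\|^2+o(t')$. ∎

### B.3 Proof to Theorem 3

Put $\xi(x,z)=\nabla_1y(x,z)-\nabla w(x)$ and $\xi_j=\xi(\cdot,z_j)$. Twist, invertibility, and compactness give $|\xi(x,z)-\xi(x,z')|\asymp|z-z'|$. In particular, $|\xi(x,z)|\asymp|z-\tau(x)|$. Define
$$Q=\int_X|\xi_{j(x)}(x)|^2dx,\qquad\Lambda=\sum_{j<k}|z_j-z_k|\,\mathcal H^{d-1}\big|_{F_{jk}}.$$

**Step 1: Mismatch is small.** Fix $x\in\partial X$. The diffeomorphism $x'\mapsto\xi(x,\tau(x'))$ maps $X$ onto a convex set. At $x'=x$ it vanishes and has derivative $\mathcal C(x)$. A convex set lies in each of its tangent cones, so
$$\nu(x)\cdot\mathcal C^{-1}(x)\,\xi(x,z)\le0\qquad\text{for }x\in\partial X,\ z\in Z. \tag{A.3}$$

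Let $s(x,z)=w(x)+v(z)-y(x,z)\ge0$. At a zero of $s$, the first-order condition gives $\xi=0$ if $x$ is interior, and $\xi=\lambda\nu$ with $\lambda\ge0$ otherwise. By (A.3), $\lambda=0$. Hence $s$ vanishes only on the graph of $\tau$. Since $\mathcal C$ is positive definite, $s(x,z)\asymp|z-\tau(x)|^2$.

The optimal assignment minimizes $\sum_is(x_i,z_{\sigma(i)})$, and the points $\tau(x_i)$ are a sample from $g$. By exchangeability,
$$\mathbb EQ\le C\,\mathbb E\,s(x_n,z_{\sigma_0(n)})=\frac Cn\,\mathbb E\min_\sigma\sum_is(x_i,z_{\sigma(i)})\le C\varepsilon_n^2. \tag{A.4}$$

**Step 2: Bounds on the margins.** Taking $U_j=\xi_j$ in (A.1) gives $\Lambda(X)\le C$. The Poincaré inequality for functions of bounded variation and the Cauchy–Schwarz inequality then give
$$\min_a\int|u_{j(x)}-a|\,dx\le C\sum_{j<k}|u_j-u_k|\,\mathcal H^{d-1}(F_{jk})\le C\|\delta u\|. \tag{A.5}$$

Next take $U_j=(\xi_j^\top\mathcal C^{-1}\xi_j)\,\mathcal C^{-1}\xi_j$. The boundary term in (A.1) is nonpositive by (A.3), and $|\nabla\cdot U_j|\le C|\xi_j|^2$. On the left side of (A.1), use
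$$(|\alpha|^2\alpha-|\beta|^2\beta)\cdot(\alpha-\beta)\ge\tfrac12(|\alpha|^2+|\beta|^2)|\alpha-\beta|^2$$
with $\alpha=\mathcal C^{-1/2}\xi_k$ and $\beta=\mathcal C^{-1/2}\xi_j$. This gives
$$\sum_{j<k}\int_{F_{jk}}(|\xi_j|^2+|\xi_k|^2)\,|z_j-z_k|\,d\mathcal H^{d-1}\le CQ. \tag{A.6}$$

**Step 3: An approximate decomposition.** Define $\rho^\circ_{jk}=-\dot r\cdot(\xi_k-\xi_j)$. Apply (A.1) to $U_j=u_jf\dot r$ and to $U_j=\psi(\cdot,z_j)f\dot r$. Using (8), we obtain
$$\rho^\circ\in\mathcal D,\qquad\langle\rho^\circ,\delta\psi\rangle=\int\dot r\cdot\nabla_1\psi(x,z_{j(x)})f\,dx=\int\dot r\cdot\nabla_1\psi(x,\tau(x))f\,dx+O(\sqrt Q). \tag{A.7}$$
For $\psi=\dot y$, the last integral equals $\int\dot r^\top\mathcal C\dot r\,f\,dx$ by (8).

Define $\dot v$ by $\dot v(\tau(x))=\dot y(x,\tau(x))-\dot w(x)$, and let
$$R(x,z)=\dot y(x,z)-\dot w(x)-\dot v(z)+\dot r(x)\cdot\xi(x,z).$$
On the graph of $\tau$ we have $R=0$ and $\nabla_1R=\nabla_1\dot y-\nabla\dot w-\mathcal C\dot r=0$. Since $\nabla\tau$ is invertible, also $\nabla_2R=0$ there. Hence $|(\delta R)_{jk}|\le C(|\xi_j|+|\xi_k|)|z_j-z_k|$, and (A.6) gives $\|\delta R\|^2\le CQ$.

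By (4), $\delta R=(\delta\varphi-\delta\dot v)+(\rho-\rho^\circ)$. The two terms are orthogonal, so
$$\|\delta\varphi-\delta\dot v\|^2+\|\rho-\rho^\circ\|^2\le CQ. \tag{A.8}$$

**Step 4: Conclusion.** On $X_j$, Theorem 2 gives
$$\mathbb E[\dot w_n\mid z,p]-\dot w=\dot v(z_j)-\varphi_j+O(|\xi_j|).$$
By (A.5) and (A.8), this function is within $C\sqrt Q$ of a constant in $L^1$. Next, $\|\delta\psi\|^2\le C\Lambda(X)\le C$, so $\langle\rho,\delta\psi\rangle=\langle\rho^\circ,\delta\psi\rangle+O(\sqrt Q)$. The first three bounds now follow from (A.4), (A.7), Theorem 2(3), and $\|\rho\|^2=\langle\rho,\delta\dot y\rangle$.

If $\dot r=0$, then $\|\rho\|^2\le CQ$. By (A.5), the functional $u\mapsto\int\chi\,u_{j(x)}f\,dx$ equals $\langle\delta u,\delta u^*\rangle$ for some $u^*$ with $\|\delta u^*\|\le C$. By (6), the conditional variance of $\int\chi\,(\dot w_n-\dot w)f$ is at most $CQ$. Its squared conditional mean is also at most $CQ$, and (A.4) completes the proof. ∎

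### B.4 Proof to Theorem 4

**Step 1: Reduction.** Suppose that $\Sigma'$ is not symmetric positive definite. By Brenier's theorem, its continuum assignment satisfies $\Sigma'\tau'=\nabla w'$ with $w'$ convex. At almost every point of the set $\{\tau'(x)=x\}$, Alexandrov's theorem gives $\nabla^2w'=\Sigma'$. This is impossible, so the set is null.

By stability of optimal assignments (Villani, 2009, Theorem 5.20), the law of worker $n$ and her job converges to the continuum assignment under each technology. Her own law is fixed, so Lusin's theorem shows that her two jobs approach $x_n$ and $\tau'(x_n)$ in probability. The claim follows in this case.

We may therefore take both matrices symmetric and positive definite. After scaling, they are distinct and have determinant one.

**Step 2: The displacement of a worker.** Put $r=n^{-1/2}(\log n)^2$ and
$$G_\Sigma(x)=\frac1{2\pi nf(x)}\sum_i\big[k_\Sigma(x-x_i)-k_\Sigma(x-z_i)\big],\qquad k_\Sigma(u)=\frac u{u^\top\Sigma u+r^2}.$$
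Let $D_i=z_{\sigma(i)}-x_i$ under the optimal assignment for $\Sigma$. We claim that
$$\mathbb E|D_n-G_\Sigma(x_n)|^2=o\big((\log n)/n\big). \tag{A.9}$$
The change of variables $x\mapsto\Sigma^{1/2}x$ reduces the claim to $\Sigma=I$. Let $L=|X|(\log n)/(2\pi)$, so that $\mathbb E\sum_i|D_i|^2\sim L$ by (M). Define
$$\phi(x)=\frac1{nf(x)}\sum_i\big[K(x-x_i)-K(x-z_i)\big],\qquad K(u)=\frac1{4\pi}\log(|u|^2+r^2).$$
We need three estimates.

First, in $\mathbb E\phi(z_i)$ and $\mathbb E\phi(x_i)$ only the summand with index $i$ has nonzero mean. Therefore
$$\mathbb E\sum_i[\phi(z_i)-\phi(x_i)]=-2|X|K(0)+O(1)\sim L.$$

Second, $\mathbb E|\nabla\phi(x_n)-G_I(x_n)|^2=O(1/n)$, because $K$ is locally bounded in $L^2$ and $K(0)=O(\log n)$. The summand $i=n$ in $G_I(x_n)$ has second moment $O(n^{-2}\log n)$. Given $x_n$, the other summands are independent and centered. For interior $x$,
$$\int|k_I(x-x')|^2f(x')\,dx'\sim2\pi f(x)\log(1/r).$$
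This integral is $O(\log n)$ uniformly in $x$, while $\int k_I(x-x')f(x')\,dx'=O(1)$. Dominated convergence gives $\mathbb E\sum_i|\nabla\phi(x_i)|^2\sim L$.

Third, for fixed $x$, each entry of $\nabla^2\phi(x)$ is a sum of independent centered terms. Both their maximum and their total variance are at most $C/(nr^2)=C/(\log n)^4$. Bernstein's inequality bounds the probability that the entry exceeds $1/\log n$ in absolute value by $2e^{-c(\log n)^2}$. Third derivatives of $\phi$ are at most $Cr^{-3}$, so a union bound over a grid of polynomial size gives $\|\nabla^2\phi\|_\infty\le C/\log n$ outside an event of probability $Ce^{-c(\log n)^2}$. On that event all quantities are polynomially bounded. Hence
$$\mathbb E\Big[\|\nabla^2\phi\|_\infty\sum_i|D_i|^2\Big]=o(L).$$

Expand $\phi(z_{\sigma(i)})-\phi(x_i)$ to second order and sum over $i$. The first and third estimates give $\mathbb E\sum_i\nabla\phi(x_i)\cdot D_i\sim L$. Thus
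$$\mathbb E\sum_i|D_i-\nabla\phi(x_i)|^2=L-2L+L+o(L),$$
and (A.9) follows by exchangeability.

**Step 3: The two displacements differ.** Condition on an interior value of $x_n$. Up to the negligible summand $i=n$, the first coordinate of $G_\Sigma(x_n)-G_{\Sigma'}(x_n)$ is a sum of independent centered terms. Each is bounded by $C/(nr)=o(\sqrt{(\log n)/n})$. In polar coordinates, the variance of the sum is asymptotic to a positive multiple of
$$\frac{\log n}n\int_{|e|=1}e_1^2\Big(\frac1{e^\top\Sigma e}-\frac1{e^\top\Sigma'e}\Big)^2de.$$
The integral is positive because $\Sigma\ne\Sigma'$. By Lindeberg's theorem, the sum divided by $\sqrt{(\log n)/n}$ has a nondegenerate normal limit.

If worker $n$ keeps her job, $G_\Sigma(x_n)-G_{\Sigma'}(x_n)$ is the difference of the two errors in (A.9). These are $o(\sqrt{(\log n)/n})$ in probability. Hence the probability that she keeps her job tends to zero. ∎

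### B.5 Proof to Theorem 5

A linear relabeling of jobs gives $y(x,z)=x\cdot z$. The cells $X_j$ are then convex, and the margins are segments. We ignore margins of zero length. By (G) and convexity, the relative interior of a margin is interior to $X$ and belongs to only two cells. Every cell has nonempty interior, since it has a margin in $T$. Call a polygonal path made of margins outside $T$ an *unused path*.

Let $\hat x_j=\tau^{-1}(z_j)$ and $h=\max_j\max_{x\in X_j}|x-\hat x_j|$. Write $B(x,r)$ for a closed disc. We keep the notation $s$, $Q$, $\Lambda$, and $\rho^\circ$ of Appendix B.3.

**Step 1: Cells are small.** For $x\in X_j$ we have $w_n(x)+p_j=y_j(x)$. Also $w_n(\hat x_j)+p_j\ge w(\hat x_j)+v(z_j)$. Subtracting gives
$$s(x,z_j)\le(w-w_n)(x)-(w-w_n)(\hat x_j).$$
The gradient of $w_n-w$ is $\xi_{j(x)}$, which is bounded. Morrey's inequality with exponent 3 therefore gives $h^2\le CQ^{1/3}$. By (A.4) and (M), $h\le n^{-1/7}$ with probability tending to one. From now on we condition on jobs and prices with this property.

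Take $U_j=\chi\xi_j$ in (A.1), with $\chi$ a cutoff at scale $r$. Since $|\xi_j|\le Ch$ on $X_j$,
$$\Lambda(B(x,r))\le Cr^2\qquad\text{if }r\ge h\text{ and }B(x,2r)\subset X. \tag{A.10}$$

**Step 2: Gross flows dominate the length of an unused path.** Let $\bar b_{jk}$ be the $\mu_{jk}$-average of $b_{jk}$ on margins outside $T$, and zero on margins in $T$. By (5), $b_{jk}$ vanishes somewhere on each margin in $T$. In both cases,
$$|\bar b_{jk}-b_{jk}(x)|\le C|F_{jk}|\,|z_j-z_k|\qquad\text{for }x\in F_{jk}, \tag{A.11}$$
where $|F_{jk}|$ is length. The sum in (7) that defines $\mathcal S_n$ equals $\sum_{j<k}\int_{F_{jk}}|b_{jk}|f\,d\mathcal H^1$. It is at least $c\sum_{j<k}|F_{jk}||\bar b_{jk}|$.

View $\bar b_{jk}$ as a flow along $F_{jk}$, in the direction that keeps $X_j$ on the left. At an interior endpoint $x$ of margins, the values $b_{jk}(x)$ sum to zero around $x$, because they telescope. By (A.11), the absolute net outflows at all interior endpoints sum to at most $C\Lambda(X)\le C$.

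The cell interiors, together with the relative interiors of margins in $T$, form a connected dense subset of the interior of $X$. Hence unused margins contain no cycle and no path between two boundary points. They form a forest with at most one boundary vertex per component. The absolute net outflows at all vertices therefore sum to at most $C$. Decompose the flow, without cancellation, into unused paths $\gamma$ from sources to sinks, with weights $\lambda_\gamma\ge0$. Then
$$\sum_\gamma\lambda_\gamma\le C,\qquad\sum_\gamma\lambda_\gamma\operatorname{length}(\gamma)=\sum_{j<k}|F_{jk}||\bar b_{jk}|.$$

By (8), $f\dot r$ has a smooth stream function $\Psi$ that vanishes on $\partial X$. We choose its sign so that its increment along the directed margin $F_{jk}$ is $\int\rho^\circ_{jk}\,d\mu_{jk}$. Using (A.11), (A.7), and $Q\le Ch^2$,
$$\sum_\gamma\lambda_\gamma\big[\Psi(\text{end of }\gamma)-\Psi(\text{start of }\gamma)\big]=\langle\bar b,\rho^\circ\rangle=\langle\delta\dot y,\rho^\circ\rangle+O(h)=\int\dot r^\top\mathcal C\dot r\,f\,dx+O(h).$$
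The integral is positive because $\dot r\ne0$. For large $n$, paths along which $\Psi$ increases by at least $c$ thus have total weight at least $c$.

Since $\Psi$ is Lipschitz and vanishes on $\partial X$, there is a fixed $R_0>0$ with the following property. Each such path has an endpoint at distance at least $10R_0$ from $\partial X$, and reaches distance $R_0$ from that endpoint. Call an unused path with this property *large*. It suffices to show that, with conditional probability tending to one, all large paths have length at least $ch^{-\kappa'}$ for a fixed $\kappa'>0$.

**Step 3: The tree connects nearby jobs locally.** We claim that there is a constant $M\ge8$ with the following property. Suppose that $r\ge h$, that $B(x,2Mr)\subset X$, and that $X_j$ and $X_k$ meet $B(x,r)$. Then, with probability at least $1/2$, the tree joins $j$ to $k$ using only cells that meet $B(x,Mr)$.

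Merge all other jobs into one root. By Theorem 1 and (T3), it suffices to prove the claim for the merged network. Use (T1) to draw the branch from $j$ to the root. Let $u_l$ be the probability that a walk from $l$ hits the root before the rest of this branch. Given the branch, the claim fails with probability $u_k$. The function $u$ is one on the merged jobs, zero on the rest of the branch, and harmonic elsewhere.

Let $\eta_l=\chi(\hat x_l)$, where $\chi$ is one on $B(x,Mr/2)$, zero outside $B(x,3Mr/4)$, and has slope at most $C/(Mr)$. The function $\eta^2u$ vanishes wherever $u$ is not harmonic, so $\langle\delta u,\delta(\eta^2u)\rangle=0$. On each edge $\{l,l'\}$,
$$\delta u\;\delta(\eta^2u)=(\delta(\eta u))^2-u_lu_{l'}(\delta\eta)^2.$$
Together with (A.10), this gives
$$\|\delta(\eta u)\|^2\le\|\delta\eta\|^2\le C(Mr)^{-2}\Lambda(B(x,Mr))\le C.$$

If $u_k>0$, the maximum principle gives a chain of adjacent cells from $k$ to the root on which $u\ge u_k$. Every circle around $x$ with radius $r'\in(r,Mr/4)$ meets both this chain and the branch on which $u=0$. For almost every $r'$, the absolute jumps of $u$ along the circle thus sum to at least $u_k$. All cells involved have $\eta=1$. Integrate against $dr'/r'$, and let $A$ be the corresponding annulus. The Cauchy–Schwarz inequality, and (A.10) on dyadic annuli, give
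$$u_k\log(M/4)\le\sum_{l<l'}\int_{F_{ll'}\cap A}\frac{|u_l-u_{l'}|}{|x'-x|}\,d\mathcal H^1(x')\le C\|\delta(\eta u)\|\Big(\int_A\frac{d\Lambda(x')}{|x'-x|^2}\Big)^{1/2}\le C\sqrt{\log M}.$$
The constant does not depend on $M$, so $u_k\le1/2$ for large $M$.

**Step 4: Straight unused paths are unlikely.** Fix a large integer $N$ and put $R_q=R_0N^{-q}$. Let $m$ be the largest integer with $R_m\ge h$. An *arc of level $q$* is a piece of an unused path that starts at a point $a$ and stops at the first point $a'$ at distance $R_q$ from $a$.

A path whose endpoints are a distance $\ell$ apart contains $\lfloor\ell/R_{q+1}\rfloor$ consecutive arcs of level $q+1$. An arc of level $q$ thus contains $N$ non-overlapping arcs of level $q+1$. It contains $N+1$ if it passes through a point $x$ with
$$|x-a|+|x-a'|\ge(N+2)R_{q+1}.$$
In that case call it *bent*, and otherwise *straight*. Give each bent arc $N+1$ such children, and each straight arc $N$.

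Round $a$ and $a'$ to the grid $R_{q+1}\mathbb Z^2$. A straight arc lies in an ellipse with foci $a,a'$ and minor semiaxis $\sqrt{N+1}\,R_{q+1}$. It therefore stays within $r/2$ of the rounded segment, where $r=6\sqrt N R_{q+1}$. Place at least $c\sqrt N$ disjoint discs of radius $(M+2)r$ with centers on the middle half of this segment. Here $c$ does not depend on $N$.

For each center, take the two points at distance $r$ in the directions normal to the segment, and a cell containing each. Cells have diameter at most $2h<r/2$, so a straight arc separates these two cells within the disc. The tree then cannot join them as in Step 3, since that would give a curve between them inside the disc that avoids all unused margins. Each such failure is a decreasing event of probability at most $1/2$. It depends only on edges between cells inside the disc.

Now consider a line of descent, consisting of one arc at each level $0,\dots,m-1$, each a child of the previous one. There are at most $C(CN^6)^m$ sequences of rounded endpoints, and at most $2^m$ choices of the straight levels. Fix both. All discs of levels above $q$ lie within $5R_{q+1}$ of the rounded start of the arc of level $q+1$. For large $N$ they meet at most two discs of level $q$, which we discard. The remaining discs are disjoint, and they are far enough from $\partial X$ for Step 3. By (T2), the probability that the initial arc of some large path has a line of descent with at least $m/2$ straight arcs is at most
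$$C\,(2CN^6)^m\,2^{-(c\sqrt N-2)m/2}.$$
Fix $N$ so large that this tends to zero as $m\to\infty$.

**Step 5: Conclusion.** Outside this event, start from the initial arc of any large path and repeatedly choose a child uniformly at random. Each descendant of level $m$ is reached with probability at most $N^{-m}(1+1/N)^{-m/2}$. There are thus at least $N^m(1+1/N)^{m/2}$ such descendants. They do not overlap, and each has length at least $R_m$. The path therefore has length at least
$$R_0(1+1/N)^{m/2}\ge ch^{-\kappa'},\qquad\kappa'=\frac{\log(1+1/N)}{2\log N}.$$
By Steps 1 and 2, the sum in (7) is at least $cn^{\kappa'/7}$ with probability tending to one. The sum is always nonnegative, so $\mathcal S_n\ge cn^{\kappa'/7}$ for all large $n$. ∎
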